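\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\by}{\mathbf{y}}
\newcommand{\mK}{\mathcal{K}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sparse Sub-Problems for Exact Quadratic Optimal Transport\\ between Integer Point Clouds in Every Fixed Dimension}
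\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal transport for the squared Euclidean distance between $n$ and $m$ points of $\Z^d$, with coordinates bounded by $\Delta$ and integer masses of total $U$. Let $d$ be fixed and $k=\lceil d/3\rceil$. For every fixed $\eta>0$ we solve the problem exactly through $O(\log(\Delta U))$ minimum-cost flow problems with $O\big((n+m+(nm)^{k/(k+1)})\Delta^\eta\big)$ arcs. The algorithm is deterministic, and its run-time obeys the same bound up to a power of $\log(2U)$. No regularity of the points or the masses is needed.

The classical bounds for merely checking the dual constraints have $\lceil d/2\rceil$ in place of $k$. For polynomially bounded integer coordinates we obtain the same improvement for exact nearest neighbour search. Among networks that reproduce the vanishing reduced costs, our size is optimal up to the factor $\Delta^\eta$ for $d=4,5,6$. For every $d\ge4$, the exponent in the threshold $n=m^k$ for almost linear size cannot be lowered. The proof rests on a property of the faces of codimension two of a convex cone. It uses compactness and gives no explicit constants.
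\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and Motivation}

Optimal transport between $n$ and $m$ weighted points is a linear program in $nm$ variables, yet it always has a solution with fewer than $n+m$ non-zero entries. Multi-scale solvers \cite{Merigot,ObermanRuan,Schmitzer} use the geometry of the cost to avoid most of the variables. Schmitzer's method \cite{Schmitzer} solves a sequence of sparse problems, which it selects by searching a tree over the target points, and ends with a certificate of global optimality. The size of these problems is bounded in \cite{Schmitzer} for evenly spread points and Lipschitz couplings, and the total complexity is left open. This raises a question that goes beyond any one solver: how much sparsity does the squared Euclidean distance provide when nothing is assumed about the shape of the clouds or about the marginals?

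For general costs, minimum-cost flow algorithms \cite{Chen,Brand} take time $(nm)^{1+o(1)}$ on polynomially bounded data. On a full grid with $n$ points the separability of the cost gives $n^{1+1/d+o(1)}$ \cite{Auricchio,JacobsPhillips}. For unit masses and integer costs, about $n^{3/2}$ operations of a dynamic nearest neighbour structure suffice \cite{SharathkumarAgarwal}, which is effective in the plane. For general masses in the plane, near-quadratic time is reached in \cite{AgarwalFox}.

A natural benchmark in higher dimensions is the time needed to \emph{verify} a dual solution. This is a batch of weighted nearest neighbour queries. The power diagram of $m$ points in $\R^d$ can have size $m^{\lceil d/2\rceil}$, even for polynomially bounded integer coordinates, and this exponent governs the classical bounds. Up to lower order factors, these are space $m^{\lceil d/2\rceil}$ for fast exact queries \cite{Clarkson}, and time $n^{2-2/(\lceil d/2\rceil+1)}$ for $n$ queries against $n$ points \cite{AESW,Matousek}.

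\subsection{Outline and Contribution}

We show that for polynomially bounded integer coordinates $\lceil d/2\rceil$ can be replaced by
\begin{equation}\label{eq:k}
	k=\lceil d/3\rceil\,,
\end{equation}
and that the resulting time suffices to \emph{solve} the transport problem. Put
\[
	T(n,m)=n+m+(nm)^{k/(k+1)}\,.
\]
For fixed $d$ and $\eta>0$, integer coordinates bounded by $\Delta$ and integer masses of total $U$, Theorem~\ref{thm:Main} computes an optimal coupling in time $O(T(n,m)\,\Delta^\eta\log^{O(1)}(2U))$. For $n=m$ and $\Delta,U\le n^{O(1)}$ the exponents of $n$ are as follows, up to an arbitrarily small loss.
\begin{center}
\begin{tabular}{l|cccccc}
	dimension $d$ & $\le2$ & $3$ & $4$ & $5,6$ & $7,8$ & $9$\\ \hline
	classical bound for verification & $1$ & $4/3$ & $4/3$ & $3/2$ & $8/5$ & $5/3$\\
	exact solution, Theorem \ref{thm:Main} & $1$ & $1$ & $4/3$ & $4/3$ & $3/2$ & $3/2$
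\end{tabular}
\end{center}

Section~\ref{sec:Background} fixes notation. Section~\ref{sec:Hubs} introduces \emph{hub covers}, which take over the role of the shielding neighbourhoods of \cite{Schmitzer}, and states the covering theorem on which everything rests. Section~\ref{sec:Algorithm} turns this theorem into a search tree and a transport solver. The tree also answers \emph{exact nearest neighbour queries} in time $O(\Delta^\eta)$ with space $O(m^k\Delta^\eta)$. Section~\ref{sec:Covers} proves the covering theorem and contains the new geometric ideas. Section~\ref{sec:Lower} gives \emph{lower bounds} for networks that reproduce the vanishing reduced costs. They match $T(n,m)$ for $d=4,5,6$, and they show for every $d\ge4$ that $n=m^k$ is the threshold for almost linear size. Section~\ref{sec:Conclusion} discusses the limitations.

Several tools are borrowed. Replacing complete bipartite subgraphs by extra vertices goes back to \cite{FederMotwani}, and such vertices are combined with fast flow algorithms in \cite{Cabello,AndoniZhang}. Repeated improvement of a dual solution by approximate solves is in the spirit of cost scaling and of \cite{Zuzic}. Balancing a primal against a dual search structure is standard in range searching. Summing entropies over scales is familiar from fractal geometry \cite{HochmanShmerkin}.

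\section{Background on Optimal Transport}\label{sec:Background}

\paragraph{Notation.}
The \emph{height} of a finite set of integer vectors is the largest absolute value of a coordinate. Height bounds $\Delta$ are at least $2$. We fix $d\ge1$, take $k$ from \eqref{eq:k} and put $r=d+2$, so that
\begin{equation}\label{eq:r}
	r\le 3k+2\,.
\end{equation}
Implied constants in the results may depend on $d$ and $\eta$.

\paragraph{Discrete Optimal Transport.}
Let $X,Y\subset\Z^d$ have $n$ and $m$ elements and height at most $\Delta$. They carry positive integer masses $\mu$ and $\nu$ with the same total $U$. The cost is $c(x,y)=|x-y|^2\le c_{\max}:=4d\Delta^2$. We minimize $\sum c(x,y)\pi(x,y)$ over all $\pi\ge0$ with marginals $\mu$ and $\nu$. Potentials $\alpha:X\to\R$ and $\beta:Y\to\R$ are \emph{feasible} if the \emph{reduced cost}
\[
	s(x,y)=c(x,y)-\alpha(x)-\beta(y)
\]
is non-negative. Their \emph{value} is $\sum\alpha\mu+\sum\beta\nu$. Their \emph{gap} is the optimal cost minus their value, which is also the optimal transport cost for $s$.

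\paragraph{Minimum-Cost Flow.}
By \cite{Brand}, a minimum-cost flow in a graph with $E$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$ in absolute value can be computed deterministically in time $E^{1+o(1)}\log^{O(1)}(2UC)$.

A second call gives optimal integer potentials. Join a new root to all vertices of the residual graph by arcs of cost zero, and send one unit from it to each vertex. Every arc with positive flow is then tight for the distances from the root, and these arcs reach all vertices. So a graph search yields the distances.

\paragraph{Entropy.}
We write $H(\cdot|\cdot)$ for conditional Shannon entropy and $h(p)\le p\log(e/p)$ for the binary entropy. For a tuple $\by=(y_1,\dots,y_k)$, the sub-tuple indexed by $S\subset[k]=\{1,\dots,k\}$ is $\by_S$, and $\by_{-i}=\by_{[k]\setminus\{i\}}$. We use the following form of Han's inequality \cite{Han} for finitely valued variables. If $y_1,\dots,y_k$ are independent given $x$, and $W$ is a function of $(x,\by)$, then
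\begin{align}
	H(W|x)&=\sum_i\big[H(y_i|x)-H(y_i|W,x,\by_{[i-1]})\big]\nonumber\\
	&\le\sum_i\big[H(y_i|x,\by_{-i})-H(y_i|W,x,\by_{-i})\big]=\sum_iH(W|x,\by_{-i})\,.\label{eq:Han}
\end{align}

\section{Optimal Transport and Hub Covers}\label{sec:Hubs}

\subsection{Intuition from the Smooth Case}

The reduced cost is an inner product in $\R^r$:
\begin{equation}\label{eq:Lift}
	s(x,y)=\big\la\,(x,\,1,\,|x|^2-\alpha(x)),\ (-2y,\,|y|^2-\beta(y),\,1)\,\big\ra\,.
\end{equation}
Feasibility says that each lifted source is a non-negative linear form on the lifted targets. We must describe compactly where these forms are small.

The following heuristic explains \eqref{eq:k} and is not used in the proofs. Suppose that the targets fill a smooth manifold. On a curve, a non-negative form that vanishes at a point has a double zero there. Each contact point imposes two linear conditions, so a form can have about $r/2$ of them. This is why power diagrams are large. But a few isolated contact points are cheap to list. Expensive forms have a contact set of positive dimension that moves with the form, and then the manifold has dimension at least two. Each contact point now imposes \emph{three} conditions, and about $r/3$ points should determine the contact set.

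A finite cloud has no tangent spaces. Proposition~\ref{prop:CodimTwo} will be the substitute for this count.

\subsection{Hub Covers}

Pairs alone are too rigid to describe the small reduced costs. If $X$ and $Y$ lie on two orthogonal lines, the shielding inequality of \cite{Schmitzer} never holds, and the only shielding neighbourhood is $X\times Y$. Yet $s$ vanishes identically for suitable potentials, and one intermediate vertex represents all pairs.

\begin{definition}[Admissible Pair and Caps]
Finite sets $X,Y\subset\Z^r$ are \emph{admissible} if $\la x,y\ra\ge0$ on $X\times Y$. The \emph{cap} of $x$ at level $\tau$ is $Y(x,\tau)=\{y\in Y:\la x,y\ra\le\tau\}$.
\end{definition}

\begin{definition}[Hub Cover]
A \emph{hub cover} of an admissible pair at level $\tau\ge0$ with stretch $\kappa$ is a family of non-empty rectangles $A\times B\subset X\times Y$ such that
\begin{enumerate}[label=(\roman*),nosep]
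	\item every pair with $\la x,y\ra\le\tau$ lies in one of the rectangles,
	\item $\la x,y\ra\le\kappa\tau$ on every rectangle.
\end{enumerate}
Its \emph{size} is $\sum(|A|+|B|)$.
\end{definition}

The next theorem is the geometric core of the article. It is proved in Section~\ref{sec:Covers}.

\begin{theorem}[Covering of Caps]\label{thm:Cover}
For every $\eta>0$ there is a constant $K$ such that the following holds for all sufficiently large $\Delta$. Let $X,Y\subset\Z^r$ be admissible of height at most $\Delta$, let $\theta\ge1$, and let $\omega$ be a probability measure on $Y$. Then there is a family $\mathcal B$ of subsets of $Y$ such that
\begin{enumerate}[label=(\roman*),nosep]
	\item $\sum_{B\in\mathcal B}\omega(B)^k\le\Delta^\eta$,
	\item for each $x\in X$, the cap $Y(x,\theta)$ is covered by at most $\Delta^\eta$ members of $\mathcal B$ that are contained in $Y(x,K\theta)$.
\end{enumerate}
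\end{theorem}

\section{A Sparse Multi-Scale Algorithm}\label{sec:Algorithm}

\subsection{Basic Algorithm}

We maintain feasible integer potentials with $0\le\alpha\le c_{\max}$ and $-c_{\max}\le\beta\le0$. Then $0\le s\le2c_{\max}$, and \eqref{eq:Lift} gives an admissible pair of height $O(\Delta^2)$. The algorithm uses three routines.
\begin{enumerate}[label=(\roman*)]
\item \texttt{network} computes hub covers of stretch $\kappa$ at the levels $\tau=0,1,2,4,\dots$, up to the first level exceeding $2c_{\max}$. Each rectangle $A\times B$ becomes a new vertex, its \emph{hub}. The hub has uncapacitated arcs of cost $0$ from $A$ and of cost $\tau$ to $B$. The distance $\hat s(x,y)$ in this graph satisfies
\begin{equation}\label{eq:Stretch}
	s/\kappa\le\hat s\le2s\,.
\end{equation}
\item \texttt{solveFlow} returns an optimal flow $f$ from $\mu$ to $\nu$, its cost $v$, and integer potentials $(a,b)$ of value $v$ with $a(x)+b(y)\le\hat s(x,y)$.
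\item \texttt{normalize} takes feasible half-integer potentials. It selects whichever of $(\lfloor\alpha\rfloor,\lceil\beta\rceil)$ and $(\lceil\alpha\rceil,\lfloor\beta\rfloor)$ has the larger value. It adds opposite constants to $\alpha$ and $\beta$ so that $\max\beta=0$. It returns $(\max(\alpha,0),\max(\beta,-c_{\max}))$.
\end{enumerate}
Both roundings in (iii) are feasible because $c$ is integral, and their mean is $(\alpha,\beta)$. After the shift we have $\beta\le0$ and $\alpha\le c_{\max}$, so the two truncations preserve feasibility. Thus \texttt{normalize} restores the invariants and does not lower the value.

\begin{algorithm}[\texttt{solveHubs}]\label{alg:Solve}
Input: $X,Y,\mu,\nu$. Output: an optimal coupling and optimal potentials.
\begin{tabbing}
\qquad\=\qquad\=\kill
\>$(\alpha,\beta)\leftarrow(0,0)$\\
\>\textup{\texttt{while True:}}\\
\>\>$(f,v,a,b)\leftarrow\textup{\texttt{solveFlow}}(\textup{\texttt{network}}(\alpha,\beta))$\\
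\>\>\textup{\texttt{if $v=0$: return the coupling given by $f$, and $(\alpha,\beta)$}}\\
\>\>$(\alpha,\beta)\leftarrow\textup{\texttt{normalize}}(\alpha+a/2,\ \beta+b/2)$
\end{tabbing}
\end{algorithm}

The coupling is obtained by greedily pairing the incoming with the outgoing flow at each hub. This takes time linear in the size of the network.

\begin{proposition}\label{prop:Iterations}
Algorithm~\ref{alg:Solve} stops after $O(\kappa\log(\Delta U))$ iterations, and its output is optimal.
\end{proposition}
\begin{proof}
Let $g$ be the current gap. By \eqref{eq:Stretch} we have $g/\kappa\le v\le2g$, and $(\alpha+a/2,\beta+b/2)$ is feasible. The next gap is therefore at most $g-v/2\le(1-\frac1{2\kappa})g$. The gap is an integer and starts at no more than $c_{\max}U$, so it reaches zero within the stated number of steps. Then $v=0$. Conversely, if $v=0$, the coupling is supported on $\{\hat s=0\}=\{s=0\}$, and complementary slackness proves optimality.
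\end{proof}

\subsection{Multi-Scale Scheme}

Theorem~\ref{thm:Cover} is an existence statement. We make it algorithmic by applying it only to instances of constant size, once at each node of a tree. The cells of this tree may overlap, and each cell has its own linear coordinates.

\begin{proposition}[Search Tree]\label{prop:Tree}
For every $\eta>0$ there is a constant $\kappa$ with the following property. For $Y\subset\Z^r$ with $m$ elements and height at most $\Delta$ there is a tree of bounded degree, whose nodes are non-empty subsets of $Y$ and whose root is $Y$, such that:
\begin{enumerate}[label=(\roman*)]
	\item $\sum_B|B|^k=O(m^k\Delta^\eta)$, summed over all nodes. The children of $B$ are computed with $O(|B|)$ arithmetic operations.
	\item Let $x\in\Z^r$ have height at most $\Delta$ and be non-negative on $Y$, and let $\tau\ge0$. A search from the root visits $O(\Delta^\eta)$ nodes, with $O(1)$ operations each. It reports nodes that cover $Y(x,\tau)$ and are contained in $Y(x,\kappa\tau)$.
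\end{enumerate}
\end{proposition}
\begin{proof}
Let $Q$ be a large integer, depending only on $r$ and $\eta$. At a node $B$ choose a basis $b_1,\dots,b_u\in B$ of $\spn B$ greedily, each time taking the point farthest from the span of the earlier ones. All Gram--Schmidt coefficients of points of $B$ then lie in $[-1,1]$. By back substitution, the coordinates $y^j$ of any $y\in B$ in this basis are bounded by $c_0=2^r$. For $x$ as in (ii) put
\[
	x^j=\la x,b_j\ra\ge0\,,\qquad N=N_B(x)=\max_jx^j\,,
\]
with $N=0$ if $u=0$. Then $N\le\max_{y\in B}\la x,y\ra\le rc_0N$.

For $N>0$ define integer vectors by $\tilde x^j=\lceil Qx^j/N\rceil$ and $\tilde y^j=\lceil Qy^j\rceil+rc_0$. We have
\[
	\la\tilde x,\tilde y\ra-\frac{Q^2}{N}\la x,y\ra
	=Q\sum_j\Big(\tilde x^j-\frac{Qx^j}N\Big)y^j+\sum_j\tilde x^j\,(\tilde y^j-Qy^j)\,.
\]
The first term is at most $Qrc_0$ in absolute value. Since $\max_j\tilde x^j=Q$, the second lies between $Qrc_0$ and $Qr(rc_0+1)$. Hence, with $c_1$ depending only on $r$,
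\begin{equation}\label{eq:Round}
	0\le\la\tilde x,\tilde y\ra-\frac{Q^2}N\la x,y\ra\le c_1Q\,.
\end{equation}

Apply Theorem~\ref{thm:Cover}, with exponent $\eta/5$, to the set $\tilde B=\{\tilde y:y\in B\}$ and the set of all vectors in $\{0,\dots,Q\}^u$ that are non-negative on $\tilde B$, padded with zeros if $u<r$. These sets have height $O(Q)$. Take $\theta=(c_1+1)Q$, and let $\omega$ be the image of the uniform measure on $B$. The children of $B$ are the non-empty preimages of the resulting sets. For large $Q$ we have $K(c_1+1)\le\sqrt Q$, and \eqref{eq:Round} gives:
\begin{itemize}[nosep]
	\item $\sum|B'|^k\le Q^{\eta/4}|B|^k$, summed over the children $B'$;
	\item the set $\{y\in B:\la x,y\ra\le N/Q\}$ is covered by a list of at most $Q^{\eta/4}$ children, which depends only on $\tilde x$, and $N_{B'}(x)\le N/\sqrt Q$ for each child on the list.
\end{itemize}
There are boundedly many candidates for the family and the lists. Exhaustive search finds a valid one with $O(|B|)$ operations in total.

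The search reports $B$ if $N_B(x)\le Q\tau$, and otherwise continues in the listed children. In the latter case $\tau<N/Q$, so no point of $Y(x,\tau)$ is lost. Reported nodes lie in $Y(x,\kappa\tau)$ with $\kappa=rc_0Q$.

The number $N_B(x)$ is an integer, and at the root it is at most $r\Delta^2$. So we may cut the tree at the first depth $D$ with $Q^{D/2}>r\Delta^2$. Both bounds now follow from $\sum_{j\le D}Q^{j\eta/4}=O(\Delta^\eta)$.
\end{proof}

\begin{proposition}[Construction of Hub Covers]\label{prop:Hubs}
For every $\eta>0$ there is a constant $\kappa$ such that any admissible pair with $|X|=n$, $|Y|=m$ and height at most $\Delta$ has, at any level, a hub cover of stretch $\kappa$ and size $O(T(n,m)\Delta^\eta)$. It can be computed within the same time bound.
\end{proposition}
\begin{proof}
We suppress factors $O(\Delta^{O(\eta)})$, which include the bit cost of arithmetic, and rescale $\eta$ at the end. Search the tree over $Y$ for every $x\in X$, and pair each node with the set of points that report it. This gives a hub cover at cost $n+m^k$. Exchanging $X$ and $Y$ gives cost $m+n^k$. These bounds suffice unless $k\ge2$ and $m^{1/k}<n<m^k$.

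In that case put $b=(m^k/n)^{k/(k^2-1)}\in(1,m)$, and expand only the nodes with $|B|>b$. By Proposition~\ref{prop:Tree}(i) there are at most $(m/b)^k$ of them, of total size at most $m^kb^{1-k}$. Since the degree is bounded, there are also at most $(m/b)^k$ unexpanded children.

At each unexpanded child $B$, divide the points $x$ whose search arrives there into groups of size $\lceil b^{1/k}\rceil$, with at most one smaller group. There are at most $nb^{-1/k}+(m/b)^k$ groups in total. For each group $A$, cover $A\times B$ by building the tree over $A$ and searching it for all $y\in B$. This costs $|A|^k+|B|=O(b)$. The total cost is
\[
	nb^{1-1/k}+m^kb^{1-k}=2\,(nm)^{k/(k+1)}\,.\qedhere
\]
\end{proof}

\begin{theorem}[Exact Transport]\label{thm:Main}
Fix $d$ and $\eta>0$. There is a deterministic algorithm that takes $X,Y\subset\Z^d$ of height at most $\Delta$, with positive integer masses of total $U$, and returns an optimal coupling and optimal potentials for the cost $|x-y|^2$. It solves $O(\log(\Delta U))$ flow problems with $O(T(n,m)\Delta^\eta)$ arcs each. Its total run-time is $O(T(n,m)\,\Delta^\eta\log^{O(1)}(2U))$.
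\end{theorem}
\begin{proof}
Combine Propositions~\ref{prop:Iterations} and \ref{prop:Hubs}, the latter with $\eta/4$, and use \cite{Brand} for \texttt{solveFlow}. Since $n,m\le(2\Delta+1)^d$, the factor $E^{o(1)}$ and all powers of $\log\Delta$ are absorbed in $\Delta^\eta$.
\end{proof}

\begin{corollary}[Exact Nearest Neighbours]\label{cor:NN}
Fix $d$ and $\eta>0$. Let $Y\subset\Z^d$ have $m$ elements, height at most $\Delta$, and integer weights $\beta$ with $|\beta|=O(\Delta^2)$. After preprocessing in time and space $O(m^k\Delta^\eta)$, a minimizer of $y\mapsto|x-y|^2-\beta(y)$ can be found in time $O(\Delta^\eta)$ for any $x\in\Z^d$ of height at most $\Delta$. A batch of $n$ such queries takes total time $O(T(n,m)\Delta^\eta)$.
\end{corollary}
\begin{proof}
Start from $\alpha(x)=-\max\beta$, and let $\sigma=\min_ys(x,y)\ge0$. Let $\tau\in\{0,1,2,4,\dots\}$ be the least level at which the search for $x$ reports a node. Then $\tau/2\le\sigma\le\kappa\tau$. If $\tau=0$, any point of that node is a minimizer. Otherwise raise $\alpha(x)$ by $\lceil\tau/2\rceil\le\sigma$ and repeat. This ends after $O(\log\Delta)$ rounds. For a batch, carry out each round for all queries at once with Proposition~\ref{prop:Hubs}.
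\end{proof}

\section{Constructing the Covers}\label{sec:Covers}

We now prove Theorem~\ref{thm:Cover}. Sections~\ref{sec:General} to \ref{sec:Common} concern exact incidences between a random point of a convex cone and $k$ supporting hyperplanes. They produce a proper subspace through the point that is nearly determined by any $k$ of these $k+1$ objects. Section~\ref{sec:Finite} applies this at every scale of a finite configuration. Section~\ref{sec:Assemble} converts the resulting entropy bounds into a cover.

\subsection{General Considerations}\label{sec:General}

\paragraph{Thin Subspaces.}
We identify a linear subspace $V$ with its orthogonal projection matrix and measure distances in the operator norm. Let $[V]_M$ be the dyadic cube of side $2^{-M}$ that contains this matrix. It takes $2^{O(M)}$ values.

\begin{definition}
A random subspace $V$ is \emph{thin over} a random variable $w$ if $H([V]_M\,|\,w)=o(M)$ as $M\to\infty$.
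\end{definition}

We use two elementary facts.
\begin{enumerate}[label=(T\arabic*)]
	\item\label{T1} If $V$ is thin over $(w,N)$ and $N$ takes values in the positive integers, then $V$ is thin over $w$. Indeed, for every $L$,
	\[
		H([V]_M|w)\le H([V]_M|w,N)+\PP(N>L)\,O(M)+\log(L+1)\,.
	\]
	\item\label{T2} If $V$ is thin over $x$ under almost every conditional law given $w$, then it is thin over $(x,w)$. This follows by dominated convergence.
\end{enumerate}

\paragraph{Faces.}
We recall some facts from \cite[\S18]{Rockafellar}. A face $F$ of a closed convex cone $C$ satisfies $F=C\cap\spn F$. We identify it with its span when speaking of distance, measurability or thinness. Intersections of faces are faces, and the relative interiors of the faces partition $C$. A proper face of $F$ has smaller dimension. It lies in the kernel of a linear form that is non-negative on $F$ and does not vanish on all of $F$. We call a probability measure on $F$ \emph{diffuse} if it gives mass zero to every proper face of $F$.

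\subsection{Faces of Codimension Two}

\begin{proposition}\label{prop:CodimTwo}
Let $C$ be a closed convex cone and $j\in\{0,1,2\}$. Let $F$ be a random face with $\dim C-\dim F=j$. Let $x\in F$ be a random point whose conditional law given $F$ is almost surely diffuse. Then $F$ is thin over $x$.
\end{proposition}

The idea is that such faces are disjoint pieces of hypersurfaces in $\partial C$, so nearby ones are linearly ordered. At a given small scale, they can touch $F$ only close to a proper face of $F$ on either side.

\begin{proof}
The case $j=0$ is trivial. Otherwise work in $\spn C$, fix a unit vector $e$ in the interior of $C$, and let $P$ be the projection onto $e^\perp$. The boundary $\partial C$ is the graph over $e^\perp$ of $u\mapsto\min\{t:u+te\in C\}$. This function is finite and sublinear, hence Lipschitz. Moreover $e$ is not in the span of any proper face. For $j=1$, the relative interiors of the faces in question project to disjoint open sets. So there are only countably many such faces, and \ref{T1} applies.

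Let $j=2$ and fix $\gamma\in(0,1/2)$. By Lusin's theorem there is a compact set $\mK$ of faces of codimension two, with $\PP(F\in\mK)\ge1-\gamma$, on which the intersection of a face with the closed unit ball is continuous in the Hausdorff metric. Call $\ell\ge1$ \emph{active} for $(x,F)$ if some $F'\in\mK$ contains $x$ and satisfies $\dist(F,F')\in[2^{-\ell},2^{1-\ell}]$.

\emph{Step 1: nearby faces are ordered.} Fix $F\in\mK$ and put $L=\spn F$. Let $e'\in e^\perp$ be a unit normal of the hyperplane $PL$. For $F'\in\mK$ close to $F$,
\[
	\spn F'=\{\xi+a_{F'}(\xi)\,e'+b_{F'}(\xi)\,e:\ \xi\in L\}
\]
with linear forms $a_{F'},b_{F'}$ on $L$, and $\dist(F,F')$ is comparable to $|a_{F'}|+|b_{F'}|$.

Let $\Omega$ be a compact convex subset of the relative interior of $F$. By convexity and by continuity on $\mK$, the points of $\spn F'$ with $\xi\in\Omega$ lie in the relative interior of $F'$ once $F'\in\mK$ is close enough to $F$. This has two consequences. First, take $\Omega$ to be a ball in $L$. The Lipschitz property of $\partial C$ gives $|b_{F'}|=O(|a_{F'}|)$ on $\Omega$, so $\dist(F,F')$ is comparable to $|a_{F'}|$. Second, let $F',F''\in\mK$ be distinct and close enough to $F$, where one of them may be $F$ itself. Then
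\begin{equation}\label{eq:Order}
	a_{F'}-a_{F''}\ \text{ has constant non-zero sign on }\Omega\,.
\end{equation}
For at a zero, the corresponding points of $F'$ and $F''$ would have the same image under $P$. Lying on $\partial C$, they would coincide, and the two relative interiors would meet.

\emph{Step 2: small scales are rarely active.} Let $\sigma$ be the conditional law of $x$ given this $F$, and assume it is diffuse. We claim that $\sigma(\ell\text{ is active})\to0$.

Fix $\xi_0$ in the relative interior of $F$. For large $\ell$ let $\mK_\ell$ be the compact set of $F'\in\mK$ with $\dist(F,F')\in[2^{-\ell},2^{1-\ell}]$ and $a_{F'}(\xi_0)\ge0$. Let $S_\ell$ be the set of points of $F$ that lie in some face of $\mK_\ell$. The other sign is symmetric, so it suffices to show $\sigma(S_\ell)\to0$.

Suppose that $\sigma(S_\ell)\ge c>0$ along a subsequence. Let $a_\ell$ be the form of a face in $\mK_\ell$ that minimizes $a_{F'}(\xi_0)$. Passing to a further subsequence, $2^\ell a_\ell\to a\ne0$. By \eqref{eq:Order}, for each $\Omega\ni\xi_0$ and all large $\ell$,
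\begin{equation}\label{eq:Squeeze}
	0\le a_\ell\le a_{F'}\quad\text{on }\Omega\,,\qquad\text{for all }F'\in\mK_\ell\,.
\end{equation}
In particular $a\ge0$ on $F$. Let $x$ belong to infinitely many $S_\ell$ of the subsequence, say $x\in F_\ell\in\mK_\ell$. Then $a_{F_\ell}(x)=0$. Let $a'$ be a limit point of the bounded sequence $2^\ell a_{F_\ell}$. By \eqref{eq:Squeeze}, $0\le a\le a'$ on the relative interior of $F$, hence on $F$. Since $a'(x)=0$, we get $a(x)=0$. Thus $\limsup S_\ell$ has mass at least $c$ and lies in the proper face $F\cap\ker a$. This contradicts diffuseness.

\emph{Step 3: counting.} By Step 2, on $\{F\in\mK\}$ the expected number of active $\ell\le M$ is $o(M)$. So for large $M$, with probability at least $1-2\gamma$, we have $F\in\mK$ and at most $\gamma M$ of the scales $\ell\le M$ are active. Call such a pair $(x,F)$ good.

Fix $x$ and take a maximal $2^{-M}$-separated set of faces $F\ni x$ for which $(x,F)$ is good. Sort its members by their sets of active scales in $\{1,\dots,M\}$. This gives at most $e^{h(\gamma)M}$ classes. Within a class, all mutual distances lie in at most $\gamma M$ intervals $[2^{-\ell},2^{1-\ell}]$. In a normed space of fixed dimension, a finite set whose distances occupy $t$ such intervals has at most $c_2^t$ points. To see this, split it into $c_2$ parts whose diameters lie below the largest interval, and use induction.

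So for each $x$ the good pairs give at most $2^{O((h(\gamma)+\gamma)M+1)}$ values of $[F]_M$. The other pairs contribute $O(\gamma M+1)$ to the entropy. Therefore $H([F]_M|x)=O((h(\gamma)+\gamma)M+1)$, with a constant depending only on the dimension. Let $\gamma\to0$.
\end{proof}

\subsection{A Subspace Shared by All Variables}\label{sec:Common}

The next statement is the only place where \eqref{eq:r} is used. It makes no independence assumption.

\begin{proposition}\label{prop:Common}
Let $C\subset\R^u$ be a closed convex cone, with $u\le3k+2$. Let $x,y_1,\dots,y_k$ be random vectors such that almost surely $x\in C$, and each $y_i$ is non-zero, non-negative on $C$ and orthogonal to $x$. Then there is a random subspace $V\ni x$, a Borel function of $(x,\by)$, such that
\begin{enumerate}[label=(\roman*),nosep]
	\item $V\ne\R^u$ with positive probability,
	\item $V$ is thin over $\by$, and thin over $(x,\by_{-i})$ for every $i$.
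\end{enumerate}
\end{proposition}
\begin{proof}
All random objects below are Borel functions of $(x,\by)$. Call a random face of $C$ \emph{countable over} $w$ if it almost surely belongs to a list $G_1(w),G_2(w),\dots$ of faces that are Borel functions of $w$. Conditioning on such a face in addition to $w$ amounts to conditioning on its first index in the list, which is covered by \ref{T1}.

\emph{Step 1: minimal faces.} For $S\subset[k]$, consider the random faces that contain $x$ and are countable over $\by_S$. This class contains $C$ and is closed under intersection. Take a decreasing sequence in it along which the expected dimension tends to its infimum. The sequence is eventually constant at each sample point, so its limit $F_S$ belongs to the class. By minimality, $F_S$ is almost surely contained in every other member. Hence
\begin{equation}\label{eq:Nested}
	F_{S'}\subset F_S\ \text{ for }S\subset S'\,,\qquad F_S\subset y_i^\perp\ \text{ for }i\in S\,.
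\end{equation}

The law of $x$ given $(\by_S,F_S)$ is almost surely diffuse. Otherwise, on an event of positive probability, we could select measurably \cite[Theorem~18.1]{Kechris} a form $a=a(\by_S,F_S)$ that is non-negative and not identically zero on $F_S$, and whose kernel has positive conditional mass. Replacing $F_S$ by $F_S\cap\ker a$ wherever $a(x)=0$ would contradict minimality.

\emph{Step 2: counting dimensions.} Define the events
\begin{align*}
	E_0&=\{\dim F_{[k]}\le2\}\,,\\
	E_I&=\{\dim F_{I\setminus\{i\}}-\dim F_I\le2\ \text{ for all }i\in I\}\,,\qquad\emptyset\ne I\subset[k]\,.
\end{align*}
At every sample point one of them occurs. If none did, we could start from $[k]$ and remove one index at a time, gaining at least three dimensions each time. This would give $\dim F_\emptyset\ge3+3k>u$.

Choose one of these events, $E$, of positive probability. Let $I$ be its index set, with $I=[k]$ if $E=E_0$. Put $V=\spn F_I$ on $E$ and $V=\R^u$ elsewhere. Then (i) follows from \eqref{eq:Nested}.

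\emph{Step 3: thinness.} By \ref{T1} we may condition on the indicator of $E$ for free. Hence $V$ is thin over $\by_I$, and thus over $\by$ and over $(x,\by_{-i})$ for $i\notin I$.

Let $E=E_0$. A cone of dimension at most two has finitely many faces. So on $E$, diffuseness puts $x$ in the relative interior of $F_{[k]}$. This face is then determined by $x$, and $V$ is thin over $x$.

Finally let $E=E_I$ and $i\in I$. Put $J=I\setminus\{i\}$, $j=\dim F_J-\dim F_I$ and $w=(\by_J,F_J,j)$. The law of $x$ given $(\by_I,F_I,F_J)$ is diffuse on $F_I$. Indeed it arises from the law given $(\by_I,F_I)$ by conditioning on a countable index, so it is absolutely continuous with respect to that law. Averaging over $y_i$ shows that the law of $x$ given $(w,F_I)$ is diffuse as well.

Given $w$, the cone $F_J$ is fixed, and $F_I$ is a face of it of codimension $j$. Whenever $j\le2$, Proposition~\ref{prop:CodimTwo} shows that $F_I$ is thin over $x$ under this conditional law. Since $E\subset\{j\le2\}$, it follows from \ref{T2} and \ref{T1} that $V$ is thin over $(x,w)$. By \ref{T1} again it is thin over $(x,\by_J)$, and hence over $(x,\by_{-i})$.
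\end{proof}

\subsection{Finite Configurations}\label{sec:Finite}

For a finitely valued function $W$ of $(x,\by)$ define
\[
	\cost(W)=H(W|\by)+\sum_{i=1}^kH(W|x,\by_{-i})\,.
\]
Let $X_W$ be the support of $x$ given $W$. For a finite set $A$ write $\|y\|_A=\max_{x\in A}\la x,y\ra$.

\begin{proposition}\label{prop:Label}
For every $\eta>0$ there is a constant $K$ such that the following holds for all sufficiently large $\Delta$. Let $X,Y\subset\Z^r$ be admissible of height at most $\Delta$, and let $\theta\ge1$. Let $(x,\by)\in X\times Y^k$ be random with $\la x,y_i\ra\le\theta$ for all $i$. Then there is a function $W$ of $(x,\by)$ with
\[
	\cost(W)\le\eta\log\Delta\qquad\text{and}\qquad\min_i\|y_i\|_{X_W}\le K\theta\quad\text{almost surely.}
\]
\end{proposition}
\begin{proof}
For non-empty $A\subset X$ let $\vol(A)$ be the largest volume of a parallelepiped spanned by a basis of $\spn A$ chosen from $A$, with $\vol(\{0\})=1$. Gram determinants of such bases are positive integers. Hence $0\le\log\vol(A)\le L:=r\log(r\Delta)$. Put
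\[
	\Phi(A)=\log\vol(A)+2L\rank A\ \in\ [0,(2r+1)L]\,.
\]
Passing to a subset never increases $\Phi$. It lowers $\Phi$ by at least $L$ if the rank drops.

\emph{Step 1: one refinement.} We claim that for each $\gamma>0$ there is $K=K(r,\gamma)$ with the following property, for all $\Delta$ and all data as in the statement. Let $A$ be the support of $x$. If
\begin{equation}\label{eq:NotDone}
	\PP\big(\min_i\|y_i\|_A\le K\theta\big)<1/K\,,
\end{equation}
then some function $Z$ of $(x,\by)$ satisfies
\begin{equation}\label{eq:Gain}
	\cost(Z)<\gamma\,\EE\big[\Phi(A)-\Phi(X_Z)\big]\,.
\end{equation}

Suppose that there is a counterexample for each $K=2,3,\dots$. Their height bounds tend to infinity, because $K\le K\theta<r\Delta^2$. Pass to a subsequence on which $u=\rank A\ge1$ is constant. In each example use a basis of maximal volume as coordinates for $\spn A$. By Cramer's rule $A\subset[-1,1]^u$. Represent $y_i$ by its inner products with the basis vectors. The maximum norm of this vector is at least $\|y_i\|_A/u$. Let $\hat y_i$ be its normalization in that norm, or zero if it vanishes.

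Along a further subsequence the laws of $(x,\hat y_1,\dots,\hat y_k)$ converge weakly. By \eqref{eq:NotDone}, in the limit each $\hat y_i$ has norm one and is orthogonal to $x$. Every point in the support of a limit marginal is a limit of support points. So the limit $x$ lies in the closed convex cone $C$ of all vectors that are non-negative on the supports of all limit $\hat y_i$.

Proposition~\ref{prop:Common} gives a subspace $V\ni x$ that is proper with some probability $p>0$. The variable $Z_M=[V]_M$ has cost $o(M)$. Call a dyadic cube $z$ \emph{proper} if it contains a proper subspace, and then fix a unit vector $e_z$ orthogonal to one such subspace. With probability at least $p$,
\begin{equation}\label{eq:Slab}
	Z_M\text{ is proper}\quad\text{and}\quad|\la x,e_{Z_M}\ra|<2r^{3/2}\,2^{-M}\,.
\end{equation}

We transfer this to the finite examples, for fixed $M$. Each conditional entropy in $\cost(Z_M)$ can be approximated by conditioning on a finite partition of the relevant variables into sets with null boundary. Also $Z_M$ can be changed on a set of arbitrarily small probability so that its level sets have null boundary. The joint laws of these finitely valued variables converge along our sequence. Conditioning on the exact variables instead of the partitions can only lower the entropies. Hence, for large $K$, the modified function $Z_M$ has cost at most $o(M)+1$ in the $K$-th example, and it satisfies \eqref{eq:Slab} there with probability at least $p/2$.

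Let $Z$ consist of $Z_M$ and the indicator of \eqref{eq:Slab}. This adds at most $(k+1)\log2$ to the cost. On the event \eqref{eq:Slab}, the set $X_Z$ lies in the intersection of $[-1,1]^u$ with a slab of width $O(2^{-M})$. So either its rank is smaller than $u$, or $\vol(X_Z)=O(2^{-M})\vol(A)$. As $L\to\infty$, for large $K$ we get
\[
	\EE\big[\Phi(A)-\Phi(X_Z)\big]\ge\tfrac p2\,\big(M\log2-O(1)\big)\,.
\]
Choosing first $M$ and then $K$ large gives \eqref{eq:Gain}, a contradiction.

\emph{Step 2: iteration.} We refine a partition of the finite support of $(x,\by)$, starting from a single block. Take a block that is not yet declared final, with its conditional law, and let $A$ be the support of $x$ in it. Let $p$ be the conditional probability of the event $\{\min_i\|y_i\|_A\le K\theta\}$. If $p<1/K$, split the block by the variable $Z$ of Step 1, which is not constant. If $p\ge1/K$, split off that event and declare it final. The cost of this split is at most $(k+1)h(p)\le(k+1)\,p\log(eK)$.

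The process ends with all blocks final. Let $W$ be the label of the final block. By the chain rule, $\cost(W)$ is the sum of the costs of all splits, weighted by the probabilities of their blocks. For the first kind of split the bounds \eqref{eq:Gain} telescope. For the second kind, each sample point becomes final only once. Thus
\[
	\cost(W)\le\gamma(2r+1)L+(k+1)\log(eK)\,.
\]
This is at most $\eta\log\Delta$ for small $\gamma$ and large $\Delta$.
\end{proof}

\subsection{Proof of the Covering Theorem}\label{sec:Assemble}

We first show that caps of mass about $t$ can be merged into about $t^{-k}$ classes. Let $\omega$ be a probability measure with full support on $Y$. For a random pair $(x,y)$ write $q(x,y)=\PP(y|x)/\omega(y)$.

\begin{proposition}[Merging]\label{prop:Merge}
For every $\eta>0$ there is a constant $K$ such that the following holds for all sufficiently large $\Delta$. Let $X,Y\subset\Z^r$ be admissible of height at most $\Delta$, and let $\theta\ge1$ and $t>0$. Let $(x,y)\in X\times Y$ be random with $\la x,y\ra\le\theta$ and $\PP(q\le1/t)\ge1/2$. Then there is a map $a$ from a subset of $X$ to $\Z^r$ such that
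\begin{enumerate}[label=(\roman*),nosep]
	\item $a$ takes at most $\Delta^\eta t^{-k}$ values, all of height at most $r\Delta$,
	\item $\la a(x),y'\ra\ge\la x,y'\ra$ for all $y'\in Y$ and all $x$ in the domain of $a$,
	\item with probability at least $\Delta^{-\eta}$, $a(x)$ is defined and $\la a(x),y\ra\le K\theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Condition on the event that $q(x,y)\le1/t$ and $\PP(q\le1/t\,|\,x)\ge1/4$. It has probability at least $1/4$. Afterwards the law of $y$ given $x$ is at most $4\omega/t$. Given $x$, draw $y_1,\dots,y_k$ independently from this law.

Apply Proposition~\ref{prop:Label} with exponent $\gamma=\eta/9$, and let $K_0$ be its constant. By \eqref{eq:Han}, both $H(W|x)$ and $H(W|\by)$ are at most $\gamma\log\Delta$. Put $\Lambda=\Delta^{4\gamma}$. Call a value $w$ \emph{likely} for $x$ if $\PP(W=w\,|\,x)\ge1/\Lambda$, and define likely values for $\by$ in the same way. Each $x$ and each $\by$ has at most $\Lambda$ likely values. By Markov's inequality, $W$ is likely for both with probability at least $1/2$.

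Let $D_w\subset Y^k$ be the set of tuples for which $w$ is likely. Then $\sum_w\omega^{\otimes k}(D_w)\le\Lambda$. Call $w$ \emph{heavy} if $\omega^{\otimes k}(D_w)\ge(t/4)^k/(4\Lambda)$. There are at most $4^{k+1}\Lambda^2t^{-k}$ heavy values. Given $x$, the probability that $\by\in D_w$ for some $w$ that is likely for $x$ but not heavy is at most
\[
	\Lambda\cdot(4/t)^k\cdot(t/4)^k/(4\Lambda)=1/4\,.
\]
So with probability at least $1/4$, $W$ is heavy and likely for $x$.

Let $w(x)$ be the most probable heavy value among those likely for $x$, if there is one. Then $\PP(W=w(x))\ge1/(4\Lambda)$. On this event $\|y_i\|_{X_{w(x)}}\le K_0\theta$ for some $i$. The pairs $(x,y_i)$ all have the same law. Therefore, under the original law of $(x,y)$,
\[
	\PP\big(w(x)\text{ is defined and }\|y\|_{X_{w(x)}}\le K_0\theta\big)\ge\frac1{16k\Lambda}\,.
\]

For each $w$ fix a basis of maximal volume in $X_w$, and let $a(x)$ be the sum of the basis vectors for $w(x)$. The point $x$ lies in $X_{w(x)}$, so its coefficients in this basis are at most $1$. By admissibility,
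\[
	\la x,y'\ra\le\la a(x),y'\ra\le r\,\|y'\|_{X_{w(x)}}\qquad\text{for all }y'\in Y\,.
\]
For large $\Delta$ this proves (i) to (iii) with $K=rK_0$.
\end{proof}

A merged class may use a set of targets with mass much larger than $t$. In that case we merge again, which can happen only a bounded number of times.

\begin{proof}[Proof of Theorem~\ref{thm:Cover}]
Average $\omega$ with the uniform measure on $Y$. This loses a factor of at most $2^k$ in (i) and ensures $\min\omega\ge\Delta^{-r-1}$ for large $\Delta$. Fix $\gamma>0$ and put $J=\lceil(r+2)/\gamma\rceil$. We use Proposition~\ref{prop:Merge} with height bound $\Delta^2$ and exponent $\gamma/(2J)$. Let $K_1\ge1$ be its constant.

\emph{Step 1: covering a fraction of the pairs.} Let $P_0$ be any law of a pair $(x_0,y)\in X\times Y$ with $\la x_0,y\ra\le\theta$. We construct laws $P_j$ of pairs $(x_j,y)$ with $\la x_j,y\ra\le K_1^j\theta$.

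Let $q_j$ be the density ratio for $P_j$, and let $1/t_j$ be a median of $q_j(x_j,y)$ under $P_j$. We have $q_j\le1/\min\omega$, and $P_j(q_j\le\lambda)\le\lambda$ for all $\lambda>0$. Hence
\[
	\Delta^{-r-1}\le t_j\le2\,.
\]
If $j\ge1$ and $t_j\le\Delta^\gamma t_{j-1}$, stop. Otherwise apply Proposition~\ref{prop:Merge} with $t=t_j$, put $x_{j+1}=a(x_j)$, and condition on the event in (iii) to obtain $P_{j+1}$. By (ii) the new points are again non-negative on $Y$. The bounds on $t_j$ force a stop at some $j\le J$. All heights are therefore at most $r^J\Delta\le\Delta^2$.

At the stop, $x_j$ takes at most $\Delta^{\gamma}t_{j-1}^{-k}$ values $z$. For each of them put $B_z=\{y:q_j(z,y)\ge1/t_j\}$. Then $\omega(B_z)\le t_j$, and so
\begin{equation}\label{eq:OneRound}
	\sum_z\omega(B_z)^k\le\Delta^{\gamma}\,(t_j/t_{j-1})^k\le\Delta^{(k+1)\gamma}\,.
\end{equation}
Where it is defined, $x_j$ is a function of $x_0$, and Proposition~\ref{prop:Merge}(ii) gives
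\[
	B_{x_j}\subset Y(x_j,K_1^J\theta)\subset Y(x_0,K_1^J\theta)\,.
\]
Each conditioning retained probability at least $\Delta^{-\gamma/J}$, and $P_j(y\in B_{x_j})\ge1/2$. We have thus assigned at most one set to each $x_0$, and under $P_0$ this set contains $y$ with probability at least $\Delta^{-\gamma}/2$.

\emph{Step 2: covering all pairs.} Repeat Step 1, each time with $P_0$ uniform on the pairs with $\la x,y\ra\le\theta$ that are not yet covered. There are $\Delta^{O(1)}$ pairs, so none is left after $O(\Delta^\gamma\log\Delta)$ rounds. Let $\mathcal B$ consist of all sets produced. Each $x$ uses at most one set per round. By \eqref{eq:OneRound}, $\sum_B\omega(B)^k=O(\Delta^{(k+2)\gamma}\log\Delta)$. Take $\gamma=\eta/(k+3)$ and $K=K_1^J$.
\end{proof}

\section{Lower Bounds}\label{sec:Lower}

\subsection{Size of the Sub-Problems}

A \emph{network for $s$} is a directed graph with non-negative arc costs whose vertex set contains $X$ and $Y$ as disjoint subsets. No arc may leave $Y$, and the distance from $x$ to $y$ must vanish exactly when $s(x,y)=0$. Further vertices and paths of any length are allowed. Every such graph whose distances approximate $s$ within a finite factor qualifies, in particular those of Section~\ref{sec:Algorithm}.

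The construction below uses an incidence pattern in the manner of Elekes \cite{Elekes}. Squaring an incidence equation is a device from \cite{Erickson}, and the charging argument is the standard one for Boolean sums \cite{Mehlhorn}.

\begin{theorem}\label{thm:Lower}
Let $d\ge4$, let $R\ge k$ be an integer, and let $N$ be a positive multiple of $R^{k-1}$. There are $X,Y\subset\Z^d$ of height $O(N^2)$, with
\[
	n=N^kR^{-k(k-1)/2}\,,\qquad m=kRN\,,
\]
and feasible integer potentials for which every network for $s$ has at least $nR/(k-1)$ arcs.
\end{theorem}
\begin{proof}
We have $k\ge2$ and $d\ge3k-2$. Index $X$ by the polynomials $p(t)=\sum_{i<k}p_it^i$ with $p_i\in\{1,\dots,N/R^i\}$. Index $Y$ by $(t,z)\in\{1,\dots,R\}\times\{1,\dots,kN\}$. Let $g_j$ be the coefficient of $t^j$ in $p^2$. Put
\begin{align*}
	x&=(2p_0,\dots,2p_{k-1},\,-g_1,\dots,-g_{2k-2})\,,&\alpha(x)&=|x|^2-2p_0^2\,,\\
	y&=(z,zt,\dots,zt^{k-1},\,t,\dots,t^{2k-2})\,,&\beta(y)&=|y|^2-2z^2\,,
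\end{align*}
padding with zeros up to dimension $d$. Then $\la x,y\ra=2zp(t)-p(t)^2+p_0^2$, and therefore $s(x,y)=2(z-p(t))^2$. Each source has exactly $R$ targets with $s=0$. Two sources share at most $k-1$ such targets.

For a vertex $v$ of a network, let $B(v)$ be the set of targets at distance zero from $v$. If $|B(v)|\ge k$, at most one source is at distance zero to $v$. For each pair with $s(x,y)=0$ follow a path of cost zero. It starts with $|B(x)|=R\ge k$ and ends with $|B(y)|=1$. So it contains an arc $(v,v')$ with $|B(v)|\ge k>|B(v')|$. Charge the pair to this arc. The arc determines $x$ and leaves at most $k-1$ choices for $y$. There are $nR$ pairs, which proves the bound.
\end{proof}

These potentials are optimal for the marginals of the counting measure on $\{s=0\}$, after deleting the targets of mass zero. The theorem has two consequences.

For $d=4,5,6$ we have $k=2$ and $nR=(nm/2)^{2/3}$. This matches $T(n,m)$. The choice $N=R^2$ gives $m=2n$ and $n^{4/3}$ arcs.

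For any $d\ge4$ take $N=R^a$ with a large fixed integer $a$. As $R\to\infty$, the ratio $\log n/\log m$ converges to a limit that tends to $k$ with $a$. So for every $k'<k$ there are instances of polynomial height with $n\ge m^{k'}$ and $n\ge m$ that need $n^{1+\delta}$ arcs, for some fixed $\delta>0$. For $n\ge m^k$, on the other hand, $T(n,m)=O(n)$.

\subsection{Relation to Hopcroft's Problem}

Theorem~\ref{thm:Lower} concerns networks and not arbitrary algorithms. For $d=6$ there is also a reduction. Hopcroft's problem asks whether any of $n$ points $(t,z)$ lies on any of $n$ lines $z=p_0+p_1t$. It can be solved in time $O(n^{4/3})$ \cite{ChanZheng}. Take the data to be polynomially bounded integers, and put
\[
	x=(-2,\,4p_0,\,4p_1,\,1-2p_0^2,\,-4p_0p_1,\,-2p_1^2)\,,\qquad y=(z^2,\,z,\,zt,\,1,\,t,\,t^2)\,.
\]
Then $\la x,y\ra=1-2(z-p_0-p_1t)^2$. Give these points unit mass, and add the origin with mass $n$ to both clouds. An optimal coupling maximizes $\sum\la x,y\ra\pi(x,y)$, and this maximum is positive exactly when there is an incidence. So any exponent below $4/3$ for exact transport in $\Z^6$ would give the same exponent for this form of Hopcroft's problem.

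\section{Discussion and Conclusion}\label{sec:Conclusion}

\paragraph{Comparison with \cite{Schmitzer}.}
Both methods alternate between a tree search and a call to a black-box solver on a sparse problem. Shielding works with subsets of $X\times Y$ chosen from the current coupling. We allow intermediate vertices and choose them from the current potentials. Our results therefore give no bound for the shielding algorithm itself. They show what its general strategy can achieve on integer clouds without regularity assumptions.

\paragraph{Complexity.}
The factor $\Delta^\eta$ matters. The exponents in Section~1.2 apply to polynomially bounded coordinates, and we claim nothing for arbitrary real inputs. The constants $Q$ and $\kappa$ come from a compactness argument. For each $d$ and $\eta$ they are built into the algorithm, and we have no explicit bounds for them. The method is not a practical solver, and we report no experiments. For $d\ge7$ the threshold $n=m^k$ is sharp for networks, but the optimal size for $n=m$ remains open.

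\paragraph{Conclusion.}
The size of power diagrams overstates the difficulty of exact transport between integer point clouds. What matters is how many contact points are needed to determine a large contact set of a supporting hyperplane. The ordering of faces of codimension two shows that each such point accounts for three dimensions. This gives the exponent $\lceil d/3\rceil$, both for solving the problem and for verifying a solution.

\end{document}
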